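\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{examp}[prop]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\SB}{\mathbb{S}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ia}{\mathcal{I}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\hN}{\widehat N}
\newcommand{\hm}{\widehat m}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}

\title[The collapse of learned Sinkhorn algorithms]{Approximate entropic optimal transport: mirror dynamics and the collapse of learned Sinkhorn algorithms}
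\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn algorithm is exponentially stable in many settings, but its Bayes updates usually have to be learned, from samples or by projection on a parametric family. In filtering, stability of the exact recursion commonly yields approximation errors that are uniform in time. We show that this principle fails for the Sinkhorn algorithm. For linear-Gaussian transitions we determine what the learned iterations compute instead.

Suppose that each transition is fitted by least squares on $N$ fresh samples. In every dimension $d$, for every $N>2d$ and for general marginals, the couplings collapse almost surely onto the graph of a random affine map, at explicit exponential rates. On the time scale $N$ they converge to a mirror Langevin diffusion whose generator does not involve the cost. As $N\to\infty$ the final map does not approach the optimal one: its limiting law charges every open set of moment-matching affine maps. The entropic projection method, which uses no samples, follows a mirror ascent driven by the non-Gaussian parts of the marginals.
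\end{abstract}

\maketitle

\section{Introduction}

\subsection{Transport problems}

Let $\eta,\mu$ be probability measures on $\RR^d$ and let $\Ka_0$ be a Markov transition. We write $(\eta\times\Ka)(d(x,y)):=\eta(dx)\Ka(x,dy)$, and the superscript $\flat$ exchanges the two coordinates. The Schr\"odinger bridge is the coupling of $\eta$ and $\mu$ with the smallest relative entropy with respect to the reference $\eta\times\Ka_0$. It solves the entropic transport problem whose cost is the negative log-density of $\Ka_0$.

Set $\eta_n:=\eta$ for even $n$ and $\eta_n:=\mu$ for odd $n$. The Sinkhorn algorithm is the sequence of Bayes updates
\begin{equation}\label{sinkhorn}
(\eta_n\Ka_n)\times\Ka_{n+1}=(\eta_n\times\Ka_n)^{\flat}.
\end{equation}
Under mild conditions $\eta\times\Ka_{2n}$ converges to the bridge. On continuous spaces the update is seldom computable, and $\Ka_{n+1}$ is learned from $\Ka_n$. This article is about the long-time behavior of such learned recursions.

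\subsection{Learned Gaussian transitions}

Let $\nu_{m,\sigma}$ be the Gaussian law with mean $m$ and covariance $\sigma$. Let $\Theta$ be the set of triples $\theta=(\alpha,\beta,\tau)$ with $\alpha\in\RR^d$, $\beta\in\RR^{d\times d}$ and $\tau$ positive definite, and put $K_\theta(x,\cdot):=\nu_{\alpha+\beta x,\tau}$. We start from $\Ka_0=K_{\theta_0}$ and consider two ways of learning \eqref{sinkhorn} within this class.

The first is the \emph{regression Sinkhorn algorithm}. Given $\theta_n$, draw $N\geq 2d+1$ independent pairs $(X^i,Y^i)$ from $\eta_n\times K_{\theta_n}$. Let $\overline X,\overline Y$ be the sample means. Let $S_{XY}:=\sum_i(X^i-\overline X)(Y^i-\overline Y)'$, where the prime denotes transposition, and define $S_{XX},S_{YX},S_{YY}$ likewise. Then regress $X$ on $Y$:
\begin{equation}\label{regression}
\beta_{n+1}:=S_{XY}S_{YY}^{-1},\qquad
\alpha_{n+1}:=\overline X-\beta_{n+1}\overline Y,\qquad
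\tau_{n+1}:=(S_{XX}-\beta_{n+1}S_{YX})/\hN .
\end{equation}
The divisor $\hN=N$ gives maximum likelihood. The choice $\hN=N-1$ gives the Kalman update built from sample covariances, and $\hN=N-d-1$ gives the unbiased residual covariance. Smaller divisors amount to covariance inflation.

The second is the \emph{entropic projection method} of \cite[Section 8.4]{adm}:
\begin{equation}\label{projection}
\theta_{n+1}:=\argmin_{\theta\in\Theta}\Ent\big((\eta_{n+1}\times K_\theta)^{\flat}~|~\eta_n\times K_{\theta_n}\big).
\end{equation}
For Gaussian marginals, \eqref{projection} is exact, and each step of \eqref{regression} becomes exact as $N\to\infty$.

\subsection{Motivation and related work}

Akyildiz, Del Moral and Miguez~\cite{adm} solve the Gaussian Sinkhorn algorithm by Riccati equations and find its sharp exponential rate. Exponential rates for non-Gaussian models are proved in~\cite{chiarini,dm}. The article~\cite{adm} proposes to import approximation schemes from filtering, and leaves the effect of the bias in \eqref{projection} as an open question. The survey \cite[Section 1.4]{dj} expresses the hope that, as in filtering, stability of the exact recursion will lead to stable approximations. Time-uniform estimates of this kind hold for ensemble Kalman filters~\cite{dh,dnr}.

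Sample-based versions of \eqref{sinkhorn} were introduced in~\cite{dsb,vargas}. They have been observed to accumulate errors and to forget the reference~\cite{fernandes,shi}, which was one motivation for bridge matching~\cite{peluchetti,shi}. We know of no published theorem that identifies their long-time limit.

A related effect is model collapse: a Gaussian law that is repeatedly refitted on its own samples degenerates~\cite{alemohammad,shumailov}. The same shrinkage of Wishart factors drives Theorem~\ref{th-collapse}. In those models, a sufficient proportion of real data restores stability~\cite{alemohammad,bertrand}. In \eqref{regression} half of every training pair is fresh real data, and collapse still occurs.

We borrow several ideas. The local perturbation formula follows the approach of~\cite{dh} to ensemble filters. Contraction of Riccati maps in an invariant metric goes back to~\cite{bougerol}, and our computation of Lyapunov exponents is that of~\cite{newman}. Slow diffusion along a manifold of stable fixed points is a classical phenomenon~\cite{katzenberger}. Mirror Langevin diffusions come from sampling theory~\cite{zhang}.

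\subsection{Main contributions}

Exact Bayes updates conserve the matrix $\chi:=\tau^{-1}\beta$, up to transposition \cite[Lemma 4.1]{adm}. This matrix is the only memory that the recursion has of the cost. Errors in all other directions are damped, while errors in $\chi$ are never corrected. We determine where they lead.

\begin{itemize}
\item The regression algorithm collapses almost surely onto a random invertible affine map if, and only if, $\hN$ exceeds an explicit threshold. All three standard divisors exceed it. We also find the decay rate of every eigenvalue of $\tau_n$ (Theorem~\ref{th-collapse}).

\item On the time scale $N$, the iterates converge to a mirror Langevin diffusion on the set of Gaussian couplings. The mirror map is the mutual information. In standardized coordinates the generator depends neither on the cost nor on the marginals (Theorem~\ref{th-diffusion}).

\item Our main result lets first $n\to\infty$ and then $N\to\infty$. The final map converges in law to the exit point of this diffusion, a random orthogonal matrix whose law has full support (Theorem~\ref{th-monge}). The difficulty is that the Riccati contraction vanishes during the collapse, at different speeds in different directions.

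\item No rule that learns each transition only from samples of the previous one is accurate uniformly in time, whatever the class of transitions (Proposition~\ref{prop-nogo}).

\item For marginals at distance $\epsilon$ from Gaussians, the entropic projection method has bias $O(\epsilon^2)$ at every step. It nevertheless leaves the bridge on the time scale $\epsilon^{-2}$, along an explicit mirror ascent (Theorem~\ref{th-projection}). This answers the question of~\cite{adm} for linear-Gaussian transitions and nearly Gaussian marginals.
\end{itemize}

\subsection{Outline of the paper}

Section~\ref{sec-background} collects the Gaussian formulae and a tracking lemma. Sections~\ref{sec-regression} and~\ref{sec-large} treat the regression algorithm for fixed and for large $N$. Section~\ref{sec-projection} treats entropic projections, and Section~\ref{sec-discussion} discusses the scope of the results. The longer proofs are in Appendices~\ref{app-tracking} to~\ref{app-boundary}.

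\section{Background}\label{sec-background}

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The norm of a triple is the sum of the norms of its entries. The letter $c$ denotes finite constants that may change from line to line. Conditioning on the history up to $\theta_n$ is written $\EE_n$ or $\PP_n$.

In the study of \eqref{regression} we make the following assumption.

\smallskip
\noindent\textbf{(H)} \emph{The marginals have moments of all orders. There are $c,b>0$ such that each marginal gives mass at most $cr^b$ to the $r$-neighborhood of any affine hyperplane.}
\smallskip

This covers log-concave densities and finite mixtures of nondegenerate Gaussians. Let $(m,\sigma)$ and $(\overline m,\overline\sigma)$ be the means and covariances of $\eta$ and $\mu$. The recursion \eqref{regression} commutes with invertible affine changes of either variable. We therefore assume that $m=\overline m=0$ and $\sigma=\overline\sigma=I$. This standardization replaces $\tau_0^{-1}\beta_0$ by $\overline\sigma^{1/2}\tau_0^{-1}\beta_0\,\sigma^{1/2}$.

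\subsection{Bayes maps and Gaussian bridges}

Under $\nu_{m,\sigma}\times K_\theta$, the law of the first coordinate given the second is $K_{\theta^\sharp}$, where $\theta^\sharp=\BB_{m,\sigma}(\theta)$ has entries
\begin{equation}\label{bayes}
\beta^\sharp=\sigma\beta'(\beta\sigma\beta'+\tau)^{-1},\qquad
\alpha^\sharp=m-\beta^\sharp(\alpha+\beta m),\qquad
\tau^\sharp=\sigma-\beta^\sharp\beta\sigma .
\end{equation}
With $\chi=\tau^{-1}\beta$, the matrix inversion lemma gives
\begin{equation}\label{conservation}
\chi^\sharp=\chi'\qquad\text{and}\qquad(\tau^\sharp)^{-1}=\sigma^{-1}+\chi'\tau\chi .
\end{equation}
By \cite[Theorem 3.1]{adm}, the bridge between standard Gaussians has parameter
\begin{equation}\label{bridge}
\SB(\chi):=(0,C(\chi),\varsigma(\chi)),\qquad
\varsigma(\chi):=2\big(I+(I+4\chi\chi')^{1/2}\big)^{-1},\qquad
C(\chi):=\varsigma(\chi)\chi .
\end{equation}
A singular value decomposition shows that, for every matrix $\chi$,
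\begin{equation}\label{identities}
\varsigma(\chi)=I-C(\chi)C(\chi)',\qquad
\varsigma(\chi')^{-1}=I+\chi'\varsigma(\chi)\chi,\qquad
C(\chi')=C(\chi)' .
\end{equation}
We set $\chi_n:=\tau_n^{-1}\beta_n$. We also set $\chi_n^\circ:=\chi_n$ for even $n$ and $\chi^\circ_n:=\chi_n'$ for odd $n$.

\subsection{The mirror map}

The nondegenerate Gaussian couplings $(X,Y)$ of standard Gaussians are indexed by $C=\EE(YX')$ in the ball $\mathcal B:=\{\|C\|<1\}$. Their mutual information is
$$
\Ia(C):=-\tfrac12\log\det(I-CC').
$$
Its gradient $\nabla\Ia(C)=(I-CC')^{-1}C$ is the inverse of the map $\chi\mapsto C(\chi)$. Differentiating again at $C=C(\chi)$, we obtain the positive definite operator
\begin{equation}\label{hessian}
\nabla^2\Ia(C)\,E=\varsigma(\chi)^{-1}E\,(I+\chi'\varsigma(\chi)\chi)+\chi E'\chi .
\end{equation}

An orthogonal matrix $O$ in the boundary of $\mathcal B$ represents, in the original variables, the map
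\begin{equation}\label{monge}
x\mapsto\overline m+\overline\sigma^{1/2}\,O\,\sigma^{-1/2}(x-m).
\end{equation}
These are all the affine maps that match the first two moments. The transport cost of \eqref{monge} is a constant minus $\langle\chi_0,O\rangle$. For invertible $\chi$, let $O(\chi):=(\chi\chi')^{-1/2}\chi$ be the polar factor. The best of these maps is then $O(\chi_0)$, and the worst is $-O(\chi_0)$.

\subsection{A tracking lemma}

The stability of Riccati maps implies that a perturbed Sinkhorn recursion stays near the bridge of its \emph{current} matrix $\chi_n$.

\begin{lem}\label{lem-tracking}
There is a constant $q$ with the following property. Let $R\geq2$, $0<\epsilon\leq R^{-q}$ and $n\geq R^q\log(1/\epsilon)$. Let $\theta_0,\dots,\theta_n\in\Theta$ be such that $\|\alpha_0\|$ and all of $\|\chi_k\|,\|\tau_k\|,\|\tau_k^{-1}\|$ are at most $R$. Assume that, for $k<n$,
$$
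\|\chi_{k+1}-\chi_k'\|\leq\epsilon,\quad
\|\tau_{k+1}^{-1}-I-\chi_k'\tau_k\chi_k\|\leq\epsilon,\quad
\|\alpha_{k+1}+\beta_{k+1}\alpha_k\|\leq\epsilon(1+\|\alpha_k\|).
$$
Then $\|\theta_n-\SB(\chi_n)\|\leq R^q\epsilon$.
\end{lem}

The proof is in Appendix~\ref{app-tracking}.

\section{The regression Sinkhorn algorithm}\label{sec-regression}

\subsection{A local perturbation formula}

At step $n$, write $\hm_n:=\overline X$, $S_n:=S_{XX}$ and $\hs_n:=S_n/\hN$.

\begin{lem}\label{lem-local}
Let $v_n$ be any square matrix, determined by the past, with $v_nv_n'=\tau_n$. Then $\theta_{n+1}=\BB_{\hm_n,\hs_n}(\wt\theta_n)$, where
\begin{equation}\label{local}
\begin{gathered}
\wt\beta_n=\beta_n+v_n\Gamma_nS_n^{-1/2},\qquad
\wt\tau_n=v_nW_nv_n'/\hN,\\
\wt\alpha_n+\wt\beta_n\hm_n=\alpha_n+\beta_n\hm_n+v_ng_n/\sqrt N .
\end{gathered}
\end{equation}
Here $\Gamma_n\in\RR^{d\times d}$ and $g_n\in\RR^d$ have independent standard Gaussian entries, and $W_n$ is a standard Wishart matrix with $N-d-1$ degrees of freedom. The four blocks $(\hm_n,S_n)$, $\Gamma_n$, $W_n$, $g_n$ are independent of each other and of the past.
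\end{lem}

\begin{proof}
Let $\mathbf X$ and $\mathbf G$ be the $d\times N$ matrices with columns $X^i-\hm_n$ and $v_n^{-1}(Y^i-\alpha_n-\beta_nX^i)$. Let $\Pi$ be the projection of $\RR^N$ onto the orthogonal complement of the vector of ones $\mathbf 1$ and the rows of $\mathbf X$. Set
$$
g_n:=\mathbf G\mathbf 1/\sqrt N,\qquad \Gamma_n:=\mathbf G\mathbf X'S_n^{-1/2},\qquad W_n:=\mathbf G\Pi\mathbf G' .
$$
Given the past and the $X^i$, these are functions of orthogonal components of a standard Gaussian matrix. They are therefore independent and have the stated laws. Moreover $\overline Y=\wt\alpha_n+\wt\beta_n\hm_n$, $S_{YX}=\wt\beta_nS_n$ and $S_{YY}=\wt\beta_nS_n\wt\beta_n'+\hN\wt\tau_n$. With these values, \eqref{regression} is \eqref{bayes}.
\end{proof}

In particular $\beta_n$ is almost surely invertible for $n\geq1$. Put $h_n:=\hN W_n^{-1}-I$. By \eqref{conservation},
\begin{equation}\label{chi-step}
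\chi_{n+1}'=(v_n')^{-1}(I+h_n)\big(v_n'\chi_n+\Gamma_nS_n^{-1/2}\big).
\end{equation}

\subsection{A collapse theorem}

We say that the algorithm \emph{collapses} if $\tau_n\to0$ exponentially fast and, for some $\alpha_\infty$ and some invertible $\beta_\infty$,
$$
(\alpha_{2n},\beta_{2n})\to(\alpha_\infty,\beta_\infty)\qquad\text{and}\qquad
(\alpha_{2n+1},\beta_{2n+1})\to(-\beta_\infty^{-1}\alpha_\infty,\beta_\infty^{-1}).
$$
The forward and backward transitions then converge to mutually inverse affine maps. Let $\psi$ be the digamma function and set
$$
N_\star:=2\exp\psi\big((N-d-1)/2\big).
$$
Since $\log N_\star$ is the mean logarithm of a chi-square variable with $N-d-1$ degrees of freedom, Jensen's inequality gives $N_\star<N-d-1$.

\begin{theo}\label{th-collapse}
Assume (H), and let $N\geq2d+1$ and $\theta_0\in\Theta$. The regression Sinkhorn algorithm collapses with probability one if $\hN>N_\star$, and with probability zero otherwise. In the first case the eigenvalues $\lambda_1\geq\dots\geq\lambda_d$ of $\tau_n$ satisfy, almost surely,
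\begin{equation}\label{exponents}
\lim_{n\to\infty}\frac1n\log\lambda_i(\tau_n)=\ell_i:=\psi\Big(\frac{N-d-i}{2}\Big)-\log\frac{\hN}{2}.
\end{equation}
\end{theo}

The proof is in Appendix~\ref{app-collapse}. For maximum likelihood we have $\ell_i\sim-(d+1+i)/N$ as $N\to\infty$.

\section{Large sample limits}\label{sec-large}

In the next two subsections we fix $\theta_0$ and $\kappa\in\RR$, and we take
\begin{equation}\label{kappa}
\hN=N+\kappa-2d-2 .
\end{equation}
Maximum likelihood corresponds to $\kappa=2d+2$, and sample covariances to $\kappa=2d+1$.

\subsection{A mirror Langevin diffusion}

Let $B$ be a standard Brownian motion in $\RR^{d\times d}$, and consider
\begin{equation}\label{sde}
d\chi(s)=\kappa\,\chi(s)\,ds+\big(\nabla^2\Ia(C_s)\big)^{1/2}dB_s,\qquad C_s:=C(\chi(s)),\qquad\chi(0)=\chi_0 .
\end{equation}
By \eqref{hessian} the coefficients are smooth and have linear growth. Hence there is a unique global solution, and it is an elliptic diffusion. By the chain rule, the generator of $C_s$ is
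\begin{equation}\label{generator}
\La F=\tfrac12\operatorname{div}w+\kappa\langle\nabla\Ia,w\rangle
\qquad\text{with}\qquad w:=(\nabla^2\Ia)^{-1}\nabla F .
\end{equation}
This is the mirror Langevin diffusion with mirror map $\Ia$ and reversible measure $e^{2\kappa\Ia(C)}dC$. For $\kappa>0$ it is driven towards large mutual information.

\begin{theo}\label{th-diffusion}
Assume (H) and \eqref{kappa}. As $N\to\infty$, the process $(\chi^\circ_{\lfloor Ns\rfloor})_{s\geq0}$ converges in law, locally uniformly, to the solution of \eqref{sde}. In addition, there is $a_1>0$ such that, with probability tending to one,
\begin{equation}\label{tracking-N}
\|\theta_n-\SB(\chi_n)\|\leq N^{-1/3}\qquad\text{for all}\quad\sqrt N\leq n\leq a_1N\log N .
\end{equation}
\end{theo}

The proof is in Appendix~\ref{app-diffusion}. For $\sqrt N\leq n\ll N$ the algorithm returns the Gaussian bridge. On the time scale $N$ it wanders among the Gaussian couplings. By \eqref{tracking-N} the marginal means and covariances remain matched in the meantime, so monitoring them does not reveal the error.

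\subsection{Random Monge maps}

We now identify the actual limit of the algorithm for large samples.

\begin{theo}\label{th-monge}
Assume (H) and \eqref{kappa} with $\kappa>d+1$.
\begin{enumerate}
\item[(i)] For every $s\geq0$ we have
$$
\EE\tr(I-C_sC_s')\leq\exp\big(-\tfrac34\min(1,\kappa-d-1)\,s\big)\tr(I-C_0C_0').
$$
\item[(ii)] Almost surely, $C_s$ converges as $s\to\infty$ to an orthogonal matrix $O_\infty$. For every reference, the support of the law of $O_\infty$ is the whole orthogonal group.
\item[(iii)] As $N\to\infty$, the limit $(\alpha_\infty,\beta_\infty)$ of Theorem~\ref{th-collapse} converges in law to $(0,O_\infty)$.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app-boundary}. In particular, the probability of ending near the \emph{worst} map \eqref{monge} stays bounded away from zero as $N\to\infty$.

\begin{examp}
Let $d=1$ and $\hN=N$, so that $\kappa=4$. By \eqref{generator}, a primitive of $\Ia''e^{-8\Ia}=(1+C^2)(1-C^2)^2$ is a bounded harmonic function. Optional stopping gives
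$$
\lim_{N\to\infty}\PP(\beta_\infty<0)=\frac12-\frac{105}{128}\Big(C_0-\frac{C_0^3}{3}-\frac{C_0^5}{5}+\frac{C_0^7}{7}\Big).
$$
For the cost $(x-y)^2/(2t)$ we have $\chi_0=1/t$. The limiting probability of an order-reversing final map is about $0.07$ for $t=1$ and about $0.31$ for $t=4$.
\end{examp}

\begin{rmk}
Strong inflation changes the outcome but does not restore the bridge. For $\kappa<1$ the reversible measure $\det(I-CC')^{-\kappa}dC$ is finite. The nonexplosive elliptic diffusion $C_s$ then converges in law to its normalization, whatever the reference. For $\kappa=0$ this is the uniform law on $\mathcal B$.
\end{rmk}

\subsection{Arbitrary learning rules}

Call a scheme \emph{sample-driven} if $\Ka_{n+1}$ is a measurable function of $n$, of $N$ independent draws from $\eta_n\times\Ka_n$, and of a fresh random seed. This function may depend on the marginals and may return any Markov transition, but it does not depend on the reference. Let $\Pa_n$ be $\eta\times\Ka_n$ for even $n$ and $(\mu\times\Ka_n)^\flat$ for odd $n$. Let $\mathsf h$ be the Hellinger distance, normalized by $\mathsf h(P,Q)^2=1-\int\sqrt{dP\,dQ}$.

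\begin{prop}\label{prop-nogo}
Run a sample-driven scheme from two references whose bridges satisfy $\mathsf h(P^1,P^2)=2\delta\in(0,1/4]$. If $n\geq4e^{40N\delta^2}$ then, for $j=1$ or $j=2$,
$$
\frac1n\sum_{k=1}^n\PP\big(\mathsf h(\Pa^j_k,P^j)\geq\delta\big)\geq\frac14 .
$$
\end{prop}

\begin{proof}
This is Doeblin's coupling argument; compare~\cite{niesen} for cascades of channels. Use the same seeds in both runs, and couple the two samples maximally at each step. Once the samples coincide, the runs coincide forever.

Let $G_k$ be the event that both errors at time $k$ are less than $\delta$. On $G_k$ the runs have not merged, and $\mathsf h(\Pa^1_k,\Pa^2_k)\leq4\delta$. By Le Cam's inequality, they merge at the next step with probability at least $\frac12(1-16\delta^2)^{2N}\geq\frac12e^{-40N\delta^2}$. Hence $\sum_k\PP(G_k)\leq2e^{40N\delta^2}\leq n/2$, which implies the claim.
\end{proof}

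\section{Entropic projection methods}\label{sec-projection}

\subsection{An exact drift formula}

Let $\eta,\mu$ have densities $e^{-U},e^{-V}$, where $U,V$ are strongly convex with bounded continuous Hessians. In this section we do not standardize them. Consider the nonlinear parts of the scores,
$$
s_\eta(x):=\nabla U(x)-\sigma^{-1}(x-m),\qquad s_\mu(y):=\nabla V(y)-\overline\sigma^{-1}(y-\overline m).
$$
Integration by parts shows that $s_\mu$ is the residual of $\nabla V$ after projection in $L^2(\mu)$ on the affine functions. The same holds for $s_\eta$.

\begin{lem}\label{lem-drift}
The minimizer in \eqref{projection} exists and is unique. Let $n$ be even and let $(Y,X)$ have law $\mu\times K_{\theta_{n+1}}$. Then
\begin{equation}\label{drift}
\chi_{n+1}=\chi_n'+\EE\big(s_\eta(X)s_\mu(Y)'\big),\qquad
\tau_{n+1}^{-1}=\EE\nabla^2U(X)+\chi_n'\tau_n\chi_n .
\end{equation}
For odd $n$ the same holds with the marginals exchanged.
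\end{lem}

\begin{proof}
Write $X=\alpha+\beta Y+\tau^{1/2}G$ with $G$ standard Gaussian. Up to a constant, the objective is
$$
\EE\Big(U(X)+\tfrac12\|\tau_n^{-1/2}(Y-\alpha_n-\beta_nX)\|^2\Big)-\tfrac12\log\det\tau .
$$
It is strictly convex and coercive in $(\alpha,\beta,\tau^{1/2})$. Set $H:=\chi_n'\tau_n\chi_n$. As usual in Gaussian variational inference~\cite{opper}, stationarity in $\tau$ gives the second formula. Stationarity in $\alpha$ and $\beta$ gives
\begin{equation}\label{foc}
\EE\nabla U(X)+H\,\EE X=\chi_n'(\overline m-\alpha_n),\qquad
\Cov(\nabla U(X),Y)\,\overline\sigma^{-1}+H\beta_{n+1}=\chi_n' .
\end{equation}
Integrating by parts in $Y$, we have $\EE\nabla^2U(X)\,\beta_{n+1}=\EE(\nabla U(X)\nabla V(Y)')$. Therefore
$$
\chi_{n+1}=\EE\nabla^2U(X)\,\beta_{n+1}+H\beta_{n+1}=\chi_n'+\EE\big(\nabla U(X)s_\mu(Y)'\big).
$$
Finally, $s_\mu(Y)$ is orthogonal to every affine function of $X$, so $\nabla U$ can be replaced by $s_\eta$.
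\end{proof}

Thus $\chi_n^\circ$ is conserved as soon as one marginal is Gaussian. Otherwise it drifts in general.

\subsection{A mirror ascent}

Let $f,g$ be bounded $C^2$ functions with bounded first and second derivatives, and take
$$
\eta\propto e^{-\epsilon f}\nu_{0,I}\qquad\text{and}\qquad\mu\propto e^{-\epsilon g}\nu_{0,I}.
$$
The exact Bayes update of $K_{\theta_n}$ is a linear-Gaussian transition reweighted by $e^{-\epsilon f}$ or $e^{-\epsilon g}$. By Hoeffding's lemma, the entropic bias of each step, in the sense of \cite[Section 8.4]{adm}, is at most $c\epsilon^2$ uniformly in $n$.

Let $f^\perp,g^\perp$ be the residuals of $f,g$ after projection in $L^2(\nu_{0,I})$ on the polynomials of degree at most two. For the Gaussian coupling indexed by $C\in\mathcal B$, set $\Phi(C):=\EE(f^\perp(X)g^\perp(Y))$. This function is analytic. By Price's formula its gradient is
\begin{equation}\label{price}
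\nabla\Phi(C)=\EE\big(\nabla g^\perp(Y)\nabla f^\perp(X)'\big),
\end{equation}
which is bounded.

\begin{theo}\label{th-projection}
Let $\chi(s)$ solve $\dot\chi=\nabla\Phi(C(\chi))$ with $\chi(0)=\chi_0$. For every $s_1>0$ there is $c$ such that, for small $\epsilon$, the iterates of \eqref{projection} satisfy
$$
\|\theta_n-\SB(\chi(n\epsilon^2))\|\leq c\,\epsilon\qquad\text{for all even $n$ with}\quad c\log(1/\epsilon)\leq n\leq s_1/\epsilon^2 .
$$
If $C(\chi(s))$ converges as $s\to\infty$ to a nondegenerate local maximum $C_\star\in\mathcal B$ of $\Phi$, then
$$
\lim_{\epsilon\to0}\,\limsup_{n\to\infty}\|\theta_{2n}-(0,C_\star,I-C_\star C_\star')\|=0 .
$$
\end{theo}

\begin{proof}
The function $s_\mu/\epsilon$ is the residual of $\nabla g$ after affine projection in $L^2(\mu)$. Hence $s_\mu(y)=\epsilon\nabla g^\perp(y)+O(\epsilon^2)(1+\|y\|)$. For even $n$, Lemma~\ref{lem-drift} gives
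$$
\chi^\circ_{n+1}-\chi^\circ_n=\epsilon\,\EE\big(s_\mu(Y)\nabla f(X)'\big).
$$
This is $O(\epsilon^2)$ whatever the value of $\theta_n$, and odd steps are symmetric. So $\chi_n$ stays bounded for $n\leq s_1/\epsilon^2$.

While $\chi_n$ is bounded, so are $\tau_n$ and $\tau_n^{-1}$, by \eqref{drift}. We also have $\overline m=O(\epsilon)$, $\nabla U(x)=x+O(\epsilon)$ and $\nabla^2U=I+O(\epsilon)$. Thus \eqref{drift} and the first equation in \eqref{foc} yield the hypotheses of Lemma~\ref{lem-tracking}, with a fixed $R$ and errors $O(\epsilon)$. It follows that $\|\theta_n-\SB(\chi_n)\|\leq c\epsilon$ for $n\geq c\log(1/\epsilon)$.

The function $\nabla f$ is Lipschitz, and $\nabla g^\perp$ is orthogonal to affine functions. For these $n$, formula \eqref{price} therefore gives
\begin{equation}\label{euler}
\chi^\circ_{n+1}=\chi^\circ_n+\epsilon^2\,\nabla\Phi(C(\chi^\circ_n))+O(\epsilon^3).
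\end{equation}
The earlier steps move $\chi_n^\circ$ by $O(\epsilon^2\log(1/\epsilon))$. Gronwall's lemma proves the first claim.

For the second claim, let $D_n:=\Phi(C_\star)-\Phi(C(\chi_n^\circ))$. By the first claim, the iterates enter any given neighborhood of $C_\star$ when $\epsilon$ is small. Near $C_\star$ we have $\|\nabla\Phi\|^2\geq(\Phi(C_\star)-\Phi)/c$, and the derivative of $\chi\mapsto C(\chi)$ is positive definite. So \eqref{euler} yields $D_{n+1}\leq(1-\epsilon^2/c)D_n+c\epsilon^3$. The iterates therefore remain near $C_\star$, formula \eqref{euler} continues to hold, and $\limsup D_n=O(\epsilon)$.
\end{proof}

The exact bridges converge weakly to the Gaussian bridge $\SB(\chi_0)$ as $\epsilon\to0$~\cite{gnb}. Whenever $\nabla\Phi(C(\chi_0))\neq0$, the projection method thus makes an error that does not vanish with $\epsilon$.

\begin{examp}
Let $d=1$, and let $f_k,g_k$ be the coefficients of $f,g$ on the orthonormal Hermite polynomials $H_k$. Then $\Phi(C)=\sum_{k\geq3}f_kg_kC^k$. Fix $0<\rho<\rho_1<1$. Choose $f,g$ close in $L^2$ to $H_3+H_4$ and $\rho H_3/3-H_4/4$. Then $\Phi'(C)/C^2$ is $C^1$-close to $\rho-C$ on $[0,\rho_1]$. All references with $0<C(\chi_0)\leq\rho_1$ are driven to the same correlation, close to $\rho$. The limit is set by skewness and kurtosis, and not by the regularization parameter.
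\end{examp}

\section{Discussion}\label{sec-discussion}

\subsection{Learned Sinkhorn algorithms vs.\ approximate filters}

A filter receives its likelihood anew at every step, so forgetting the initial condition is helpful. In \eqref{sinkhorn} the cost is itself the initial condition. Exponential stability holds only transversally to the manifold of couplings, all of which are fixed points. Learning errors move the iterates along this manifold.

This also indicates a remedy, which is to supply the cost at every step. For instance, the recursion $\theta_{n+1}=\BB_{\hm_n,\hs_n}(\theta_n)$ samples only the marginals and conserves $\chi_n^\circ$. By Lemma~\ref{lem-tracking} and the truncation of Appendix~\ref{app-diffusion}, it stays within $N^{-1/3}$ of the Gaussian bridge from step $\sqrt N$ up to any fixed power of $N$, with probability tending to one.

\subsection{Scope}

Apart from Proposition~\ref{prop-nogo}, our results concern linear-Gaussian transitions with learned covariance. They do not describe neural diffusion models with a fixed noise level. Proposition~\ref{prop-nogo} allows any class of transitions, but no memory beyond the current sample. The long-time behavior of \eqref{sde} for $1\leq\kappa\leq d+1$ is not treated here.

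\appendix

\section{Perturbed Riccati recursions}\label{app-tracking}

\subsection*{Proof of Lemma~\ref{lem-tracking}}

We use the Thompson distance $\mathsf d(A,B):=\|\log(A^{-1/2}BA^{-1/2})\|$. It is invariant under inversion, and $\mathsf d(A,B)\leq\|A-B\|$ when $A,B\succeq I$.

For $0\leq x\leq R^3$ and $\delta\geq0$, Jensen's inequality gives
$$
\frac{1+e^{-\delta}x}{1+x}\geq e^{-\delta x/(1+x)}\geq e^{-\varrho\delta}
\qquad\text{with}\quad\varrho:=\frac{R^3}{1+R^3}.
$$
Hence, for $\|\chi\|\leq R$, the map $F_\chi(\tau):=(I+\chi'\tau\chi)^{-1}$ contracts $\mathsf d$ by the factor $\varrho$ on $\{\tau\preceq RI\}$. By \eqref{identities}, $F_\chi(\varsigma(\chi))=\varsigma(\chi')$.

The hypotheses give $\mathsf d(\tau_{k+1},F_{\chi_k}(\tau_k))\leq2\epsilon$. The square root is $\frac12$-Lipschitz on matrices $\succeq I$, so \eqref{bridge} gives $\mathsf d(\varsigma(\chi_k'),\varsigma(\chi_{k+1}))\leq2R\epsilon$. Thus $\Delta_k:=\mathsf d(\tau_k,\varsigma(\chi_k))$ satisfies
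$$
\Delta_{k+1}\leq\varrho\,\Delta_k+4R\epsilon,\qquad\Delta_0\leq\log(R+R^2).
$$
Since $\beta_k=\tau_k\chi_k$, we obtain
$$
\|\tau_k-\varsigma(\chi_k)\|+\|\beta_k-C(\chi_k)\|\leq R^c\epsilon\qquad\text{for}\quad k\geq k_0:=\lceil R^c\log(1/\epsilon)\rceil .
$$
Now $\|C(\chi_k)\|^2\leq1-(1+R)^{-1}$. If $q$ is large, then $\|\beta_k\|+\epsilon\leq1-(4+4R)^{-1}$ for $k\geq k_0$. Before that time $\|\beta_k\|\leq R^2$, so that $\|\alpha_{k_0}\|\leq R(2R^2)^{k_0}$. The inequality $\|\alpha_{k+1}\|\leq(\|\beta_{k+1}\|+\epsilon)\|\alpha_k\|+\epsilon$ then gives $\|\alpha_n\|\leq R^c\epsilon$ once $q$ is large enough. \qed

\section{Collapse for a fixed sample size}\label{app-collapse}

\subsection*{A multiplicative recursion}

For $n\geq1$, put $u_n:=\beta_n^{-1}v_n$ and $M_n:=(W_n/\hN)^{1/2}$. We drop the index $n$ when no confusion can arise. Define
$$
I+E:=(I+\Gamma S^{-1/2}u)^{-1},\qquad
\wt u:=\wt\beta^{-1}vM=u(I+E)M,\qquad
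Q:=\wt u'\,\hs^{-1}\wt u .
$$
By \eqref{conservation} and Lemma~\ref{lem-local}, we have $\tau_{n+1}=\wt u(I+Q)^{-1}\wt u'$ and $\beta_{n+1}=\wt u(I+Q)^{-1}(vM)^{-1}$. We may therefore choose the factors recursively so that
\begin{equation}\label{uv}
v_{n+1}=u_n(I+E)M(I+Q)^{-1/2},\qquad u_{n+1}=v_nM(I+Q)^{1/2}.
\end{equation}
Using $v=\beta u$, we also find
\begin{equation}\label{ab}
\begin{aligned}
\beta_{n+1}^{-1}&=\beta_n(I+F_n),& F_n&:=u\Gamma S^{-1/2}+uM\wt u'\,\hs^{-1},\\
\alpha_{n+1}&=-\beta_{n+1}\alpha_n+r_n,& r_n&:=(I+F_n)^{-1}\big(F_n\hm-ug/\sqrt N\big).
\end{aligned}
\end{equation}
Set
$$
z_n:=\|u\|_F+\|v\|_F,\qquad
\Lambda_n:=2+\|\hm\|+\|\hs^{-1/2}\|+\|\Gamma S^{-1/2}\|+\|M\|+\|g\|,
$$
and $w_n:=z_n\Lambda_n^3$. If $w_n\leq1/2$ then $\|\wt u\|\leq2z_n\Lambda_n$ and $\|F_n\|\leq2z_n\Lambda_n$, and consequently
\begin{equation}\label{small}
\|E\|\vee\|Q\|\vee\|F_n\|\leq w_n,\qquad\|r_n\|\leq3w_n .
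\end{equation}
Two applications of \eqref{ab} give
$$
\beta_{n+2}=(I+F_{n+1})^{-1}\beta_n(I+F_n),\qquad
\alpha_{n+2}=(I+F_{n+1})^{-1}\alpha_n-\beta_{n+2}r_n+r_{n+1}.
$$
Suppose that $\Sigma:=\sum_{k\geq n}w_k\leq1/2$ for some even $n$. Then the limits in the definition of collapse exist, $\beta_\infty$ is invertible, and
\begin{equation}\label{displacement}
\|\alpha_\infty-\alpha_n\|+\|\beta_\infty-\beta_n\|\leq c\,\Sigma\,(1+\|\alpha_n\|+\|\beta_n\|)
\end{equation}
with a numerical constant $c$.

\subsection*{Tails of the noise}

We use an elementary fact: the norm of the $j$-th row of $A^{-1}$ is the reciprocal of the distance from the $j$-th column of $A$ to the span of the other columns.

Apply it to the matrix $A$ with columns $X^j-X^{d+1}$, $1\leq j\leq d$. By (H), the tail of $\|A^{-1}\|$ decays polynomially. Since $S\succeq AA'/(d+1)$, there is $b_0>0$, independent of $N$, such that
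\begin{equation}\label{tail}
\PP_n(\Lambda_n>x)\leq L_0\,x^{-b_0}.
\end{equation}
Under \eqref{kappa}, $L_0$ is polynomial in $N$. By the Borel--Cantelli lemma, $\Lambda_n$ grows at most polynomially in $n$. Up to a null set, collapse is therefore the same event as the exponential decay of $z_n$, or of $w_n$.

\begin{lem}\label{lem-trap}
Let $\hN>N_\star$. There are $b>0$ and $L<\infty$ such that, for $\epsilon\leq1/L$ and on the event $\{z_n\leq\epsilon\}$,
$$
\PP_n\big(w_{n+k}\leq\epsilon^{1/4}(1-1/L)^k\ \text{ for all }k\geq0\big)\geq1-L\epsilon^b .
$$
Under \eqref{kappa} with $\kappa>d+1$ and $N$ large, one can take $b$ independent of $N$ and $L$ polynomial in $N$.
\end{lem}

\begin{proof}
For $p\in(0,1]$, let $H_n$ be the sum of $\|y\|^{2p}$ over the $2d$ rows $y$ of $u_n$ and $v_n$. It is comparable to $z_n^{2p}$, with constants depending only on $d$. If $w_n\leq\delta\leq1/2$, then \eqref{uv} sends each row $y$ to a row of norm at most $(1+\delta)(\|yM\|+\delta\|y\|\|M\|)$. The law of $M$ is invariant under orthogonal conjugation. For a unit vector $e$ this gives
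$$
\EE_n\big(H_{n+1}1_{w_n\leq\delta}\big)\leq\rho H_n,\qquad
\rho:=(1+\delta)^{2p}\,\EE\big[(\|Me\|+\delta\|M\|)^{2p}\big].
$$
We have $\EE\log\|Me\|^2=\log(N_\star/\hN)<0$. So $\rho<1$ if first $p$ and then $\delta$ are chosen small. When $\kappa>d+1$, take instead $p=1$ and $\delta=N^{-2}$, which gives $\rho=1-(\kappa-d-1)/N+O(N^{-2})$.

Let $\epsilon\leq\delta^4$ and $t_k:=\epsilon^{1/2}\rho^{k/(4p)}$. Let $k_\star$ be the first $k$ with $z_{n+k}>t_k$ or $\Lambda_{n+k}>t_k^{-1/6}$. For $k<k_\star$ we have $w_{n+k}\leq t_k^{1/2}\leq\delta$. Hence $\EE_n(H_{n+k}1_{k_\star\geq k})\leq c\rho^k\epsilon^{2p}$. By Markov's inequality and \eqref{tail},
$$
\PP_n(k_\star=k)\leq c\,\epsilon^p\rho^{k/2}+L_0\,t_k^{b_0/6}.
$$
Summing over $k$ proves both assertions.
\end{proof}

\subsection*{Proof of Theorem~\ref{th-collapse}}

Let $\hN>N_\star$, and fix $\epsilon$ such that the probability in Lemma~\ref{lem-trap} is at least $1/2$. We claim that $\PP_{n-1}(z_{n+1}\leq\epsilon)$ is bounded below by a positive constant. Observe that
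$$
\tau_n\preceq\hs_{n-1}\qquad\text{and}\qquad
\wt u_n=S_n^{1/2}\big(u_n^{-1}S_n^{1/2}+\Gamma_n\big)^{-1}M_n .
$$
The fact about rows of inverses shows that $\PP(\|(A+\Gamma)^{-1}\|>x)\leq d^{3/2}/x$ for every fixed matrix $A$. So there is a deterministic $x$ such that, with conditional probability at least $1/2$, the norms of $\hs_{n-1}$, $\hs_n$, $\hs_n^{-1}$ and $(u_n^{-1}S_n^{1/2}+\Gamma_n)^{-1}$ are all at most $x$.

The matrix $M_n$ is independent of these variables, and it is arbitrarily small with positive probability. When it is small enough, \eqref{uv} gives $z_{n+1}\leq\epsilon$. This proves the claim. The conditional probability of collapse is thus bounded below at all times. By L\'evy's zero-one law, collapse is almost sure.

Now let $\hN$ be arbitrary. Fix a set of $j$ row indices, and follow these rows along either of the sequences $(v_1,u_2,v_3,\dots)$ and $(u_1,v_2,u_3,\dots)$. Let $y$ be the resulting $j\times d$ block just before the multiplication by $M_n$ in \eqref{uv}. It is independent of $W_n$. The ratios $\det(yM_n^2y')/\det(yy')$ are therefore independent and identically distributed in $n$. By Bartlett's decomposition, their mean logarithm is $\ell_1+\dots+\ell_j$.

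On the event of collapse, \eqref{small} shows that the other factors in \eqref{uv} change $\log\det(yy')$ by a summable amount. By the strong law of large numbers, every principal $j\times j$ minor of $\tau_n$ then has exponential rate $\ell_1+\dots+\ell_j$. The sum of these minors is comparable to $\lambda_1\cdots\lambda_j$. So \eqref{exponents} holds almost surely on the event of collapse. If $\hN\leq N_\star$ then $\ell_1\geq0$, and this event must be null. \qed

\section{The diffusion limit}\label{app-diffusion}

\subsection*{Truncation}

From now on $v_n=\tau_n^{1/2}$ and \eqref{kappa} holds. Consider the noise vector
$$
\omega_n:=\big(\hm_n,\ \hs_n-I,\ \Gamma_n/\hN^{1/2},\ W_n/\hN-I,\ g_n/\sqrt N\big).
$$
By (H) and Rosenthal's inequality, each component exceeds $N^{-2/5}$ in norm with a probability that decays faster than any power of $N$. Condition each of the four independent blocks on the complementary event. For any fixed $k$, the resulting \emph{truncated chain} can be coupled to agree with the original one up to time $N^k$, with probability tending to one.

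Truncation preserves independence, the symmetry of $\Gamma_n$ and the rotation invariance of $W_n$. It changes polynomial moments by less than any power of $1/N$. With $e_n:=W_n/\hN-I$, we have
$$
\EE e_n=\big(-(\kappa-d-1)/N+o(1/N)\big)I,\qquad
\EE e_n^2=\big((d+1)/N+o(1/N)\big)I .
$$
Since $h_n=-e_n+e_n^2+O(\|e_n\|^3)$, the truncated noise satisfies
\begin{equation}\label{moments}
\begin{gathered}
\|\EE\omega_n\|+\EE\|\omega_n\|^2\leq c/N,\qquad \EE h_n=(\kappa/N+o(1/N))\,I,\\
N\operatorname{Var}\langle F,h_n\rangle\to\|F\|_F^2+\tr(F^2)\quad\text{for every matrix }F .
\end{gathered}
\end{equation}

\subsection*{Proof of Theorem~\ref{th-diffusion}}

We work with the truncated chain. Let $\zeta_0$ be the first $n$ with $\|\chi_n\|>N^a$, where $a>0$ is small. For $n\geq1$ we have $\tau_n\preceq2I$ and $\tau_n^{-1}=\hs_{n-1}^{-1}+\chi_n\wt\tau_{n-1}\chi_n'$. By \eqref{local} and \eqref{chi-step}, the hypotheses of Lemma~\ref{lem-tracking} hold before $\zeta_0$, with $R=O(N^{2a})$ and $\epsilon=O(N^{ca-2/5})$. For small $a$ and large $N$, this gives the bound in \eqref{tracking-N} for $\sqrt N\leq n<\zeta_0$.

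By \eqref{chi-step},
$$
\chi_{n+1}'-\chi_n=v_n^{-1}\big(h_nv_n\chi_n+(I+h_n)\Gamma_nS_n^{-1/2}\big).
$$
The conditional mean of this increment is $(\kappa/N+o(1/N))\chi_n$. Its conditional second moment is at most $c\|\tau_n^{-1}\|(1+\|\chi_n'\tau_n\chi_n\|)/N$. Before $\zeta_0$ this bound is $O(N^{ca-1})$, so the first $\sqrt N$ steps contribute $o(1)$ in total. For $\sqrt N\leq n<\zeta_0$ it is at most $c(1+\|\chi_n\|^2)/N$, by tracking and \eqref{identities}.

It follows that $\EE\|\chi_{n\wedge\zeta_0}\|_F^2\leq ce^{cn/N}$, and thus $\PP(\zeta_0\leq n)\leq ce^{cn/N}N^{-2a}$. This tends to zero at $n=a_1N\log N$ when $a_1$ is small, which proves \eqref{tracking-N}.

Finally, \eqref{moments} shows that, on bounded sets of $\chi_n,\tau_n,\tau_n^{-1}$,
$$
N\operatorname{Var}_n\langle E,\chi_{n+1}'\rangle=\big\langle E,\ \tau_n^{-1}E(I+\chi_n'\tau_n\chi_n)+\chi_nE'\chi_n\big\rangle+o(1).
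$$
By \eqref{tracking-N} we may replace $\tau_n$ with $\varsigma(\chi_n)$, which gives the operator \eqref{hessian}. Since $\Ia(C')=\Ia(C)$, the drift and the covariance of $\chi_n^\circ$ have the same limits at even and odd steps. The jumps vanish uniformly before $\zeta_0$, and \eqref{sde} is well posed. The diffusion approximation theorem \cite[Chapter 7, Theorem 4.1]{ek} completes the proof. \qed

\section{Estimates near the orthogonal group}\label{app-boundary}

Throughout this appendix, $\kappa>d+1$ and $\lambda:=(\kappa-d-1)/2$.

\subsection*{Proof of Theorem~\ref{th-monge}(i)}

Let $F(C):=\tr(CC')$. Let $\rho_i$ be the singular values of $C$. By continuity, we may assume that they are positive and distinct. Set $t_i:=1-\rho_i^2$ and $\phi_i:=(1-t_i)/(2-t_i)$.

By \eqref{hessian}, the field $w/2$ in \eqref{generator} has the same singular vectors as $C$. Its singular values are $y_i=y(\rho_i)$, where $y(\rho):=\rho(1-\rho^2)^2/(1+\rho^2)$. The eigenvalues of its Jacobian are $\dot y(\rho_i)$ and $(y_i\pm y_j)/(\rho_i\pm\rho_j)$ for $i<j$. Direct computation gives
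$$
\rho_iy_i=t_i^2\phi_i,\qquad \dot y(\rho_i)=-4t_i\phi_i+\frac{t_i^3}{(2-t_i)^2}.
$$
The singular values of $\nabla\Ia$ are $\rho_i/t_i$. Therefore
$$
\La F=\sum_i\Big((2\kappa-4)t_i\phi_i+\frac{t_i^3}{(2-t_i)^2}\Big)-2\sum_{i<j}\frac{t_i^2\phi_i-t_j^2\phi_j}{t_i-t_j}.
$$
The last quotient equals $t_i\phi_i+t_j\phi_j+t_it_j(\phi_i-\phi_j)/(t_i-t_j)$. Its final term is nonpositive, because $(1-t)/(2-t)$ is decreasing. Hence
$$
\La F\geq\sum_it_i\Big(2(\kappa-d-1)\phi_i+\frac{t_i^2}{(2-t_i)^2}\Big)\geq\tfrac34\min(1,\kappa-d-1)\sum_it_i .
$$
Here we used $2\phi_i+t_i^2/(2-t_i)^2=\frac34+(1-\frac32t_i)^2/(2-t_i)^2$. Since $\sum_it_i=d-F$, Dynkin's formula proves (i). Moreover $d-F(C_s)$ is a nonnegative supermartingale, so it tends to zero almost surely. \qed

\subsection*{Polar factors}

The condition number of $\tau_n$ diverges during the collapse. We need a perturbation bound that does not depend on it.

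\begin{lem}\label{lem-polar}
For positive definite $D$ and $\|Z-I\|\leq1/4$, we have
$$
O(DZD)=I+\mathcal A_D(Z)[Z-Z'],
$$
where the linear map $\mathcal A_D(Z)$ is bounded and Lipschitz in $Z$, with constants depending only on $d$.
\end{lem}

\begin{proof}
We may assume that $D$ is diagonal. For a matrix $X$, write $\mathcal H(X):=\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$. For real invertible $X$, the spectral theorem gives
$$
\mathcal H(O(X))=\frac1\pi\,\mathrm{p.v.}\!\int_{\RR}(\mathcal H(X)-\mathrm it)^{-1}dt .
$$
Let $\mathbf D:=D\oplus D$, with diagonal entries $D_j$. Set $R_t:=(\mathcal H(I)-\mathrm it\mathbf D^{-2})^{-1}$ and $\Delta:=\mathcal H(Z-I)$. The resolvent identity yields
$$
\mathcal H(O(DZD)-I)=-\frac1\pi\int_{\RR}\mathbf D^{-1}R_t\,\Delta(I+R_t\Delta)^{-1}R_t\,\mathbf D^{-1}\,dt .
$$
The matrix $R_t$ is complex symmetric, and $R_t^*R_t=(I+t^2\mathbf D^{-4})^{-1}$. For complex $Z$ with $\|Z-I\|<1/2$, the $(j,k)$ entry of the integrand is thus bounded by $a_j(t)a_k(t)$, where
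$$
a_j(t):=D_j^{-1}(1+t^2D_j^{-4})^{-1/2}\qquad\text{and}\qquad\int_\RR a_j(t)^2dt=\pi .
$$
So $O(DZD)-I$ extends holomorphically to this ball, with entries bounded by one. Cauchy's estimates bound its first two derivatives on $\|Z-I\|\leq1/4$. It vanishes at real symmetric $Z$. We conclude by integrating its derivative along the segment from $(Z+Z')/2$ to $Z$.
\end{proof}

\subsection*{One-step estimates}

Let $T(\chi):=\tr((\chi\chi')^{-1/2})$, with $T=\infty$ for singular $\chi$. For $\pi:=\nu_{\alpha,\beta\beta'+\tau}$, let
$$
J(\theta):=\Ent(\pi~|~\nu_{0,I})+\Ent(\nu_{0,I}~|~\pi).
$$
When $J$ is small, it is comparable to $\|\alpha\|^2+\|\beta\beta'+\tau-I\|^2$, and conversely. Write $T_n:=T(\chi_n)$, $J_n:=J(\theta_n)$ and $O_n:=O(\chi_n^\circ)$.

\begin{lem}\label{lem-onestep}
There are $\delta_0>0$ and $c$, independent of $\theta_0$, with the following property. For large $N$, on the event $\{T_n\vee J_n\leq\delta_0\}$, the truncated chain satisfies
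\begin{align}
\|\alpha_n\|+\|\beta_n-O(\chi_n)\|^2&\leq c\,(J_n^{1/2}+T_n),\label{e0}\\
\|\EE_n(O_{n+1}-O_n)\|+\EE_n\|O_{n+1}-O_n\|^2&\leq c\,(J_n+T_n)^{1/2}/N,\label{e1}\\
\EE_nT_{n+1}&\leq(1-\lambda/N)\,T_n,\label{e2}\\
\EE_nJ_{n+1}&\leq J_n+c\,T_n^{1/2}/N .\label{e3}
\end{align}
\end{lem}

\begin{proof}
We drop the index $n$ and write $\chi=pO$ with $p:=(\chi\chi')^{1/2}$. Since $J$ is small, $\|\beta\|\leq2$. Since $\tau=\beta\chi^{-1}$, we get $\|\tau\|\leq2T$. The singular values of $\beta$ are therefore within $c(J^{1/2}+T)$ of one.

The matrix $x:=\beta O'=\tau p$ is similar to the positive definite matrix $y:=vpv$. Its eigenvalues are thus positive, and they lie between its extreme singular values. Hence
$$
\|y-I\|\leq c(J^{1/2}+T),\qquad
\|x-I\|_F^2=\tr(xx')-2\tr x+d\leq c(J^{1/2}+T).
$$
This proves \eqref{e0}.

Put $\gamma:=\Gamma S^{-1/2}O'$. Formula \eqref{chi-step} becomes
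$$
\chi_{n+1}'=v^{-1}Zv^{-1}O\qquad\text{with}\qquad Z:=(I+h)(y+\gamma v).
$$
For small $\delta_0$ and large $N$, both $Z$ and $Z^{-1}$ are within $1/4$ of $I$. We have
$$
Z-Z'=h(y-I)-(y-I)h+(I+h)\gamma v-v\gamma'(I+h).
$$
The matrix $\EE h$ is scalar, and $\gamma$ is centered and independent of $h$. Therefore
$$
\EE_n(Z-Z')=0,\qquad\EE_n\|Z-Z'\|^2\leq c(J+T)/N,\qquad\EE_n\|Z-y\|^2\leq c/N .
$$
Now $O(\chi_{n+1}')-O=\mathcal A_{v^{-1}}(Z)[Z-Z']\,O$. The bound on the second moment in \eqref{e1} is immediate. For the mean, subtract the centered term $\mathcal A_{v^{-1}}(y)[Z-Z']\,O$, and use the Lipschitz bound and the Cauchy--Schwarz inequality.

Next, split $Y:=Z^{-1}$ into its symmetric and antisymmetric parts $Y_s$ and $Y_a$. The quantity $T_{n+1}$ is the nuclear norm of $vYv$, and $vY_sv\succeq0$. By Lemma~\ref{lem-polar},
\begin{align*}
T_{n+1}=\langle O(vYv),vYv\rangle&\leq\tr(vY_sv)+\langle O(vYv)-I,vY_av\rangle\\
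&\leq\tr(\tau Y)+c\,T\|Z-Z'\|^2 .
\end{align*}
By independence and the symmetry of $\gamma$,
$$
\EE_nY=\EE_n\big[(y+\gamma v)^{-1}\big]\,\EE(W/\hN)=\big(y^{-1}+O(T/N)\big)\big(1-2\lambda/N+o(1/N)\big).
$$
Since $\tr(\tau y^{-1})=T$, we obtain \eqref{e2} when $\delta_0$ is small.

Finally, by \eqref{bayes} and \eqref{local}, we can write $J_{n+1}=\Psi(\alpha,\beta,v,\omega)$. The function $\Psi$ is smooth near the compact set where $\alpha$, $v$ and $\omega$ vanish and $\beta$ is orthogonal. At $v=0$ the update is $(-\beta^{-1}\alpha,\beta^{-1},0)$, whatever the value of $\omega$. The first two derivatives of $\Psi$ in $\omega$ are therefore $O(\|v\|)$. By \eqref{moments},
$$
\EE_nJ_{n+1}\leq J(\BB_{0,I}(\theta))+c\|v\|/N .
$$
The transition with parameter $\BB_{0,I}(\theta)$ maps $\pi$ to $\nu_{0,I}$. The data processing inequality then gives $J(\BB_{0,I}(\theta))\leq J(\theta)$, which proves \eqref{e3}.
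\end{proof}

\subsection*{Freezing of the polar factor}

Fix $s_0>0$. Let $n_0$, $n_1$, $n_2$ be the largest even integers not exceeding $Ns_0$, $a_1N\log N$ and $N\log^2N$, respectively.

\begin{lem}\label{lem-freeze}
Let $\delta<\delta_0$ and $A_N:=\{T_{n_0}<\delta\}$. There are events $B_N$ with $\limsup_N\PP(A_N\setminus B_N)\leq c\,\delta^{1/8}$, on which
\begin{gather*}
T_n\leq\delta_0\quad\text{and}\quad\|O_n-O_{n_0}\|\leq\delta^{1/8}\qquad\text{for }n_0\leq n\leq n_2,\\
\|\alpha_\infty\|+\|\beta_\infty-O_{n_2}\|=o(1).
\end{gather*}
The constant $c$ does not depend on $\delta$, $s_0$ or $\theta_0$.
\end{lem}

\begin{proof}
Up to time $n_2$ we use the truncated chain. Let $b_1:=\min(1,\lambda a_1)/4$, and let $\zeta$ be the first $n\geq n_0$ with $T_n>\delta_0$ or $J_n>N^{-b_1}$. By \eqref{e2} and the maximal inequality,
$$
\PP(A_N,\ \zeta\leq n_2,\ T_\zeta>\delta_0)\leq\delta/\delta_0 .
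$$
The same estimate \eqref{e2} also gives
\begin{equation}\label{decay}
\EE\big(T_n^{1/2};\,A_N,\,n<\zeta\big)\leq\delta^{1/2}e^{-\lambda(n-n_0)/(2N)}.
\end{equation}

We next exclude an exit through $J$. Up to time $n_1$ the Riccati contraction is still effective. Indeed, by \eqref{tracking-N}, we have $J_n\leq N^{-1/2}$ on $[n_0,n_1]$ with probability tending to one. After time $n_1$ the remaining noise is small. By \eqref{e3} and \eqref{decay},
$$
\EE\big(J_{\zeta\wedge n_2};\,A_N,\,n_1<\zeta,\,J_{n_1}\leq N^{-1/2}\big)\leq N^{-1/2}+O(N^{-\lambda a_1/2})=o(N^{-b_1}).
$$
Markov's inequality now gives $\PP(A_N,\ \zeta\leq n_2)\leq\delta/\delta_0+o(1)$.

By \eqref{decay}, the sum of the right-hand sides of \eqref{e1} over $n_0\leq n<\zeta\wedge n_2$ has expectation on $A_N$ at most $c(\delta^{1/2}+N^{-b_1/2}\log^2N)$. Doob's decomposition and maximal inequality yield
$$
\EE\Big(\max_{n_0\leq n\leq\zeta\wedge n_2}\|O_n-O_{n_0}\|;\,A_N\Big)\leq c\,\delta^{1/4}+o(1).
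$$
The first assertion follows by Markov's inequality.

On $A_N\cap\{n_2<\zeta\}$, estimate \eqref{decay} gives $T_{n_2}\leq e^{-\frac\lambda2\log^2N}$, outside an event of vanishing probability. By \eqref{e0}, $\|\alpha_{n_2}\|+\|\beta_{n_2}-O_{n_2}\|=o(1)$. In particular $z_{n_2}\leq cT_{n_2}^{1/2}$, which is smaller than any power of $1/N$.

We now return to the original chain and apply Lemma~\ref{lem-trap} at time $n_2$, with $L$ polynomial in $N$. With conditional probability tending to one, $\sum_{k\geq n_2}w_k=o(1)$. Estimate \eqref{displacement} completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{th-monge}(ii) and (iii)}

By Theorem~\ref{th-diffusion} and the portmanteau theorem, the first assertion of Lemma~\ref{lem-freeze} passes to the diffusion on every interval $[s_0,s_1]$. Let $s_1\to\infty$. On the event $\{T(\chi(s_0))<\delta\}$, outside a set of probability at most $c\,\delta^{1/8}$, the matrix $\chi(s)$ is invertible for all $s\geq s_0$ and
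\begin{equation}\label{osc}
\sup_{s\geq s_0}\|O(\chi(s))-O(\chi(s_0))\|\leq\delta^{1/8}.
\end{equation}
By the proof of (i), $T(\chi(s))\to0$ and $C_s-O(\chi(s))\to0$ almost surely. Letting $s_0\to\infty$ and then $\delta\to0$ in \eqref{osc}, we see that $C_s$ converges almost surely to an orthogonal matrix $O_\infty$.

Any matrix $\chi$ can serve as $\chi_0$. Letting $s_0\to0$ in \eqref{osc}, we find that the diffusion started at $\chi$ with $T(\chi)<\delta$ satisfies
$$
\PP\big(\|O_\infty-O(\chi)\|\leq2\delta^{1/8}\big)\geq1-c\,\delta^{1/8}.
$$
For any orthogonal $O_\star$, the set $\{T(\chi)<\delta,\ \|O(\chi)-O_\star\|<\delta\}$ is open and nonempty. By ellipticity, the diffusion lies in it at time one with positive probability, from any starting point. Taking $\delta$ small and using the Markov property, we conclude that $O_\star$ belongs to the support of the law of $O_\infty$. This proves (ii).

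For (iii), fix $\delta$ and choose $s_0$ such that $\PP(T(\chi(s_0))<\delta)>1-\delta$. By Lemma~\ref{lem-freeze}, $(\alpha_\infty,\beta_\infty)$ is within $\delta^{1/8}+o(1)$ of $(0,O_{n_0})$, outside an event of probability at most $c\,\delta^{1/8}+o(1)$. By \eqref{osc}, the same relation holds between $O_\infty$ and $O(\chi(s_0))$. The matrix $\chi(s_0)$ has a density, so Theorem~\ref{th-diffusion} shows that $O_{n_0}$ converges in law to $O(\chi(s_0))$. Let $N\to\infty$ and then $\delta\to0$. \qed

\end{document}
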